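# Spikes and Steps in the Generalization Bias of Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

Akaho and Kappen (2000) argued that, for a symmetric one-dimensional target, the neural information criterion of a gaussian mixture falls with infinite slope just below the first symmetry breaking temperature. This article determines the asymptotic mean generalization bias of the maximum likelihood estimator itself, in any dimension and without symmetry. With $P$ samples, every discontinuous first symmetry breaking produces a spike of height and width of order $P^{-1/2}$, far above the usual order $1/P$. Its profile rises strictly and then falls strictly. With three or more components, this happens for every target that is skewed along a leading principal axis. At a nondegenerate continuous breaking the bias instead climbs a step of order $1/P$. After a two-way split the criterion has a finite slope, which we compute and which can have either sign. The infinite slope claimed earlier is therefore incorrect.

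## 1 Introduction

A fitted model scores better on its training samples than on new ones. The mean difference is the generalization bias. For a regular model it is asymptotically $h_{\rm NIC}/P$, where $P$ is the sample size and $h_{\rm NIC}$ is the neural information criterion (NIC), often read as an effective number of parameters (Takeuchi, 1976; Murata, Yoshizawa, & Amari, 1994).

Akaho and Kappen (2000) questioned this reading for a mixture of $h$ gaussians with a common inverse temperature $\beta$. The fitted centers coincide for small $\beta$, and this solution becomes unstable at a value $\beta_c$ (Rose, Gurewitz, & Fox, 1990). Their main result concerns even $h$ and a symmetric density on the line with nonzero fourth cumulant. It asserts that

$$\lim_{\beta\downarrow\beta_c}\frac{d}{d\beta}h_{\rm NIC}(\beta)=-\infty. \tag{1.1}$$

They left open asymmetric targets, higher dimensions, and a vanishing fourth cumulant. Moreover, the model is not regular at a symmetry breaking point (SBP), so the NIC need not describe the bias there.

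Later work has addressed related questions. In regression, degrees of freedom can be nonmonotonic (Kaufman & Rosset, 2014; Janson, Fithian, & Hastie, 2015), and jumps of an estimator inflate them (Tibshirani, 2015). Targets close to a singularity or a boundary were studied by Watanabe and Amari (2003) and by Mitchell, Allman, and Rhodes (2022). Ties between optimal solutions produce terms of order $P^{-1/2}$, as was known in stochastic programming (Shapiro, 1991) and has been shown in Bayesian learning (Nagayasu & Watanabe, 2020). The infinite-sample transition has recently been analyzed by Serov, Balanov, and Bendory (2026) and, for free mixing weights, by Zou, Shan, Fan, Gao, and Wang (2026). To our knowledge, the bias of the mixture across its SBP has not been determined, and equation 1.1 has not been corrected.

Section 2 fixes the model, and section 3 distinguishes two kinds of SBP. Section 4 contains the main results. Proposition 3 shows that the bias is nonmonotonic at every discontinuous first SBP, on a scale $\sqrt P$ times that of the NIC. Propositions 4 and 5 treat the continuous case and replace equation 1.1 by exact formulas. Section 5 gives examples. All proofs are in the appendixes.

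## 2 Radial Basis Boltzmann Machines

Fix $h\ge2$ and $d\ge1$. The radial basis Boltzmann machine is the model

$$p(x\mid W;\beta)=\frac1h\sum_{i=1}^h\Big(\frac\beta\pi\Big)^{d/2}e^{-\beta|x-w_i|^2},\qquad W=(w_1,\dots,w_h)\in(\mathbb R^d)^h .$$

Brackets $\langle\cdot\rangle$ denote the mean under the target $q$, and a bar denotes the average over $i=1,\dots,h$.

**Assumption.** *The target $q$ has a density on $\mathbb R^d$ and finite moments of all orders.*

Translating and rescaling $x$, with the matching change of $\beta$, does not alter the bias. We therefore take $\langle x\rangle=0$ and let the covariance matrix $V$ have largest eigenvalue $1$. Then $\beta_c=1/2$.

Let $R_{\rm emp}(W;\beta)$ be the average of $\log p(x\mid W;\beta)$ over $P$ independent samples from $q$, and let $R_{\exp}(W;\beta)=\langle\log p(x\mid W;\beta)\rangle$. The maximum likelihood (ML) estimator $\hat W$ is any measurable choice of a global maximizer of $R_{\rm emp}$. We study

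$$B_P(\beta)=\mathbb E\big[R_{\rm emp}(\hat W;\beta)-R_{\exp}(\hat W;\beta)\big].$$

It is convenient to compare with the collapsed solution $W=0$:

$$\ell(x;W,\beta)=\log\frac{p(x\mid W;\beta)}{p(x\mid 0;\beta)}=\log\overline{e^{2\beta w_i\cdot x-\beta|w_i|^2}},\qquad F(W,\beta)=\langle\ell(x;W,\beta)\rangle .$$

The set $M_\beta$ of global maximizers of $F(\cdot,\beta)$ is nonempty and compact (see lemma 1). An *orbit* is the set of all relabelings of one configuration $W$.

## 3 Two Kinds of Symmetry Breaking Point

The first SBP is

$$\beta_*=\inf\{\beta>0:\ \max_W F(W,\beta)>0\}.$$

We call it *continuous* if $M_{\beta_*}=\{0\}$ and *discontinuous* otherwise. It can differ from $\beta_c$, because the collapsed solution may lose global optimality while it is still locally stable.

**Proposition 1.** *We have $0<\beta_*\le\beta_c$. Also $M_\beta=\{0\}$ for $\beta<\beta_*$, $0\in M_{\beta_*}$, and $0\notin M_\beta$ for $\beta>\beta_*$. If $\beta_*<\beta_c$, the SBP is discontinuous. The following criteria hold.*

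1. *If $h\ge3$ and $\langle(e\cdot x)^3\rangle\neq0$ for some $e$ with $Ve=e$, then $\beta_*<\beta_c$.*
2. *If $\langle e^{a\cdot x}\rangle>e^{|a|^2/2}$ for some $a$, then $\beta_*<\beta_c$ for all large $h$.*
3. *If $\langle e^{a\cdot x}\rangle\le e^{|a|^2/2}$ for all $a$, the SBP is continuous for every $h$.*

The proof is in appendix A. This proposition is background, and serves to decide which of our results applies to a given target. Criterion 1 is Landau's classical cubic-term argument. Counterparts of all three criteria for free weights appear in rate-distortion theory (Zou et al., 2026; see also Rose, 1994).

## 4 Generalization Bias Around the First SBP

**4.1 Fixed Temperature and the NIC.** Let $G(W,\beta)$ be the continuous centered gaussian process with the same covariance as the variables $\ell(x;W,\beta)$ under $q$. Put

$$g(\beta)=\mathbb E\max_{W\in M_\beta}G(W,\beta).$$

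At $W^*\in M_\beta$, let $H=-\langle\nabla_W^2\ell\rangle$ and $D=\langle\nabla_W\ell\,\nabla_W\ell^\top\rangle$. We call $\beta$ *regular* if $M_\beta$ is a single orbit and $H$ is positive definite. In that case $h_{\rm NIC}(\beta)={\rm Tr}[H^{-1}D]$.

**Proposition 2.** *For each fixed $\beta$, $\sqrt P\,B_P(\beta)\to g(\beta)$, and $g(\beta)>0$ exactly when $M_\beta$ contains more than one orbit. If $\beta$ is regular, then $PB_P(\beta)\to h_{\rm NIC}(\beta)$.*

These are versions of the results of Shapiro (1991) and Takeuchi (1976). Appendix B proves them for expectations on our noncompact parameter space. Every $\beta<\beta_*$ is regular, and there $h_{\rm NIC}=2\beta\,{\rm Tr}V$ (Akaho & Kappen, 2000, proposition 2).

**4.2 At a Discontinuous SBP.** Put $\Lambda(W)=\partial_\beta F(W,\beta_*)$. For real $\tau$, let $W_\tau$ maximize $G(W,\beta_*)+\tau\Lambda(W)$ over $M_{\beta_*}$. Its orbit is almost surely unique (see lemma 3).

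**Proposition 3.** *Suppose the first SBP is discontinuous. For every real $\tau$,*

$$\lim_{P\to\infty}\sqrt P\,B_P\big(\beta_*+\tau/\sqrt P\big)=b(\tau):=\mathbb E\,G(W_\tau,\beta_*). \tag{4.1}$$

1. *The function $b$ is strictly increasing on $(-\infty,0]$ and strictly decreasing on $[0,\infty)$, and $b(-\infty)=0$.*
2. *We have $g(\beta)=0$ for $\beta<\beta_*$, and*
$$\limsup_{\beta\downarrow\beta_*}g(\beta)\le b(+\infty)<b(0)=g(\beta_*).$$
3. *If $M_{\beta_*}$ consists of $0$ and the orbit of one other configuration $W^\dagger$, then*
$$b(\tau)=\frac{\sigma}{\sqrt{2\pi}}\exp\Big(-\frac{\tau^2\Lambda(W^\dagger)^2}{2\sigma^2}\Big),\qquad\sigma^2=\langle\ell(x;W^\dagger,\beta_*)^2\rangle .$$

The proof is in appendix C. It requires no condition on Hessians or eigenvalue multiplicities, and $M_{\beta_*}$ may be infinite. The bell curve in part 3 is an analog of the search degrees of freedom of hard thresholding (Tibshirani, 2015).

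By part 2, there are $c,\delta>0$ such that each fixed $\beta$ with $0<|\beta-\beta_*|<\delta$ satisfies

$$B_P(\beta)\le B_P(\beta_*)-c/\sqrt P\qquad\text{for all large }P.$$

Thus the apparent number of parameters $PB_P$ falls by at least $c\sqrt P$ after the centers split. No larger order is possible, by proposition 2. By proposition 1, the fall occurs for all $h\ge3$ whenever the target is skewed along a leading principal axis.

The reason is that near $\beta_*$ sampling noise decides between distant solutions of nearly equal quality, and the winner is the one that the noise favors. Once $\beta$ has moved on, the collapsed solution leaves the competition.

**4.3 At a Continuous SBP.** Here $\beta_*=\beta_c$. In this section and the next we suppose that the eigenvalue $1$ of $V$ is simple. Write $x=(y,z)$, where $y$ is the first principal component and $z$ has covariance matrix $V_z$. Define

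$$s_j=\langle y^j\rangle,\quad \kappa_4=s_4-3,\quad L=(I-V_z)^{-1},\quad n=\langle y^2z\rangle,\quad k=\langle y^3z\rangle,$$

$$\chi=n^\top Ln,\qquad \omega=k^\top Lk,\qquad \rho=\langle y^2z^\top Lz\rangle .$$

The last three quantities vanish when $d=1$. Since $q$ has a density, $s_4>1$. Finally, let

$$\Gamma=\frac{2s_4}{3}-\max\Big\{\Big(\frac{\kappa_4}3+\chi\Big)\big(\overline{\alpha_i^4}-1\big):\ \alpha\in\mathbb R^h,\ \overline{\alpha_i}=0,\ \overline{\alpha_i^2}=1\Big\}.$$

At a continuous SBP, $\Gamma\ge0$ automatically (see lemma 4).

**Proposition 4.** *Suppose the first SBP is continuous and $\Gamma>0$. With $\Phi$ the standard normal distribution function, for every real $\tau$,*

$$\lim_{P\to\infty}P\,B_P\big(\beta_c+\tau/\sqrt P\big)={\rm Tr}V+\frac{s_4-1}{\Gamma}\,\Phi\Big(\frac{2\tau}{\sqrt{s_4-1}}\Big). \tag{4.2}$$

The proof is in appendix D. The bias therefore rises through the critical window. The result includes the open case $d=1$, $\kappa_4=0$, where $\Gamma=2$ and the limit is $1+\Phi(\sqrt2\,\tau)$ for every $h$.

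**4.4 Below a Continuous SBP.** We now keep $\beta$ fixed and slightly larger than $\beta_c$.

**Proposition 5.** *Suppose the first SBP is continuous.*

1. *Let $h=2$, or let $h$ be even and $\kappa_4+3\chi<0$. On some interval $(\beta_c,\beta_c+\delta)$, every $\beta$ is regular, the optimal centers form two clusters of equal size, and $h_{\rm NIC}$ is smooth. As $\beta\downarrow\beta_c$,*
$$h_{\rm NIC}(\beta)\to{\rm Tr}V+J,\qquad \frac{d}{d\beta}h_{\rm NIC}(\beta)\to S,$$
*where $J=\frac32(1-1/s_4)>0$ and*
$$S=2\,{\rm Tr}V+\frac{6\rho}{s_4}+\frac{24s_3^2}{s_4^2}-\frac{6(s_4+3)\omega}{s_4^3}-\frac{6s_6(6-s_4)}{5s_4^3}. \tag{4.3}$$
2. *Let $q(-x)=q(x)$, $\kappa_4>0$, and $h\ge4$. On some interval $(\beta_c,\beta_c+\delta)$, no optimal mixture is symmetric under $x\mapsto-x$, and $g(\beta)>0$. In particular, $PB_P(\beta)\to\infty$.*

The proof is in appendix E. In case 1, $\Gamma=2s_4/3$, so the jump $J$ equals the height of the step in equation 4.2. After the jump, the limit of $PB_P$ decreases if $S<0$ and increases if $S>0$. Under our assumption, propositions 3 and 5 together cover every $q$ and $h$ for which equation 1.1 was asserted.

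Case 1 contradicts equation 1.1, and the error can be located. Take a symmetric target with $d=1$, centers $\pm w$, and $\Delta\beta=\beta-\beta_c$. To leading order, the splitting direction contributes

$$\frac{(s_4-1)w^2}{s_4w^2-2\Delta\beta}$$

to ${\rm Tr}[H^{-1}D]$. Appendix C of Akaho and Kappen (2000) expands the trace about $w=0$ and then substitutes the optimal value $w^2\simeq6\Delta\beta/s_4$. That value lies beyond the pole at $w^2\simeq2\Delta\beta/s_4$, so the expansion does not apply. Direct substitution gives $J$.

## 5 Examples

**5.1 The Discontinuous Case.** The first illustration of Akaho and Kappen (2000) uses $h=100$ and an equal mixture of the uniform law on $[0.5,1.5]$ and $N(-1,0.3^2)$. This target has mean $0$ and third moment $(1.25-1.27)/2\ne0$. Its first SBP is therefore discontinuous, and proposition 3 applies.

Proposition 3 also applies, for all large $h$, to every symmetric target on the line with $\kappa_4>0$. Either its moment generating function is infinite somewhere, or $\log\langle e^{ax}\rangle=a^2/2+\kappa_4a^4/24+O(a^6)$. In both cases criterion 2 holds.

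**5.2 The Continuous Case.** For a symmetric target on the line,

$$S=2-\frac{6s_6(6-s_4)}{5s_4^3}.$$

Since $s_6\ge s_4^2$, the slope is negative whenever $s_4<9/4$. Setting $s_4=s_6=1$ gives $J=0$ and $S=-4$, which agrees with the value that Akaho and Kappen computed separately for a two-point target.

Let $U$ be uniform with mean $0$ and variance $1$. Let $X$ be independent of $U$, equal to $0$ with probability $2/3$ and to each of $\pm\sqrt3$ with probability $1/6$.

| Target | $s_4$ | $s_6$ | $J$ | $S$ |
|---|---|---|---|---|
| $U$ | $9/5$ | $27/7$ | $2/3$ | $-4/3$ |
| Equal mixture of $N(\pm\sqrt{0.96},\,0.04)$ | $1.157$ | $1.508$ | $0.203$ | $-3.66$ |
| $\sqrt{1-\delta}\,X+\sqrt\delta\,U$, limit as $\delta\downarrow0$ | $3$ | $9$ | $1$ | $4/5$ |

Comparing power series shows that $U$, $X$, and a random sign satisfy the inequality in criterion 3. Hence so do the three targets. All have $\kappa_4<0$; for the third, $\kappa_4=-6\delta^2/5$. Case 1 of proposition 5 thus applies for every even $h$.

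The second target is the one simulated by Akaho and Kappen. Its bias does decrease, after an upward step. The third target, for small $\delta>0$, meets all their hypotheses and has a positive slope.

Extra dimensions can also reverse the sign. Appending an independent $N(0,\lambda)$ coordinate with $0<\lambda<1$ preserves criterion 3 and adds $2\lambda+6\lambda/\{s_4(1-\lambda)\}$ to $S$. For the second target, one such coordinate with $\lambda=1/2$ gives $S\approx2.5$.

## 6 Conclusion

The generalization bias of a gaussian mixture has two sources of nonmonotonicity at the first SBP. A discontinuous breaking always causes a spike of order $P^{-1/2}$, and for three or more components this is the generic situation in every dimension. A nondegenerate continuous split into two equal clusters causes an upward step of order $1/P$. The step is followed by a decrease when the slope in equation 4.3 is negative.

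These results concern the global ML estimator with $h$ and $d$ fixed. At a continuous SBP we have not treated a repeated leading eigenvalue, the critical window when $\Gamma=0$, or the slope outside case 1 of proposition 5.

## Appendix A: Proof of Proposition 1

Every derivative of $\ell$ in $(W,\beta)$ is bounded by a polynomial in $|x|$, locally uniformly in $(W,\beta)$. Hence $F$ is smooth, and we may differentiate under the integral. Below, $c$ and $C$ denote positive constants that do not depend on $P$.

**Lemma 1.** *Let $\nu$ be a probability measure with $\int|x|^4d\nu\le A$, and let $0<\beta\le\beta_1$. Then $\int\ell\,d\nu$ attains its maximum in $W$. All maximizers lie in a ball about $0$ whose radius depends only on $A$, $\beta_1$, and $h$.*

*Proof.* Up to a constant, the objective is $\int\log\overline{e^{-\beta|x-w_i|^2}}\,d\nu$. Allow $w_i=\infty$, with the corresponding exponential equal to $0$. The integrand is nonpositive, so Fatou's lemma gives upper semicontinuity on a compact space. The maximum is therefore attained, and it is finite. Moving an infinite center to a finite point strictly increases a finite value, so maximizers have finite centers.

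At a maximizer, let $p_i(x)$ be the posterior probability of component $i$, and let $\pi_i=\int p_i\,d\nu$. Stationarity and the Cauchy–Schwarz inequality give

$$\pi_iw_i=\int xp_i\,d\nu,\qquad |w_i|^2\le\sqrt A/\pi_i. \tag{A.1}$$

Choose $j$ with $\pi_j\ge1/h$, and put $f=\log h+\beta|x-w_j|^2$. For $i\ne j$, moving $w_i$ to $w_j$ changes the objective by $\int\log(1-p_i+p_j)\,d\nu\le0$. Where $p_i\le1/2$, the integrand is at least

$$\log(1-p_i)+\log(1+p_j)\ge-2p_i+p_j/2 .$$

The remaining set has measure at most $2\pi_i$. There the integrand is at least $\log p_j\ge-f\ge-f-2p_i+p_j/2$. Hence

$$\frac1{2h}\le2\pi_i+\sqrt{2\pi_i}\,\|f\|_{L^2(\nu)} .$$

The norm is bounded in terms of $A,\beta_1,h$. So $\pi_i$ is bounded below, and equation A.1 bounds $w_i$. ∎

It follows that limits of points of $M_\beta$, as $\beta\to\beta_0>0$, belong to $M_{\beta_0}$.

**Lemma 2.** *If $\ell(\cdot;W,\beta)-\ell(\cdot;W',\beta)$ is $q$-almost everywhere constant, then $W$ and $W'$ lie in the same orbit.*

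*Proof.* The difference is real analytic and constant on a set of positive Lebesgue measure, so it is constant everywhere. The two mixture densities are then proportional, hence equal. Gaussians with distinct centers are linearly independent. ∎

*Proof of proposition 1.* With $m=\overline{w_i}$, Taylor expansion gives

$$F=-\beta|m|^2+\beta\,\overline{(w_i-m)^\top(2\beta V-I)(w_i-m)}+O(|W|^3). \tag{A.2}$$

This shows that $\beta_*\le1/2$. On the ball of lemma 1 with $\beta_1=1$, the Hessian of $F$ is $-(2\beta/h)I+o(\beta)$ uniformly as $\beta\to0$, because $\langle p_i\rangle\to1/h$. For small $\beta$, then, $F$ is strictly concave on this ball and $0$ is its only maximizer. So $\beta_*>0$.

In the variables $a_i=2\beta w_i$, we have $\ell=\log\overline{\exp(a_i\cdot x-|a_i|^2/4\beta)}$. This is strictly increasing in $\beta$ unless all $a_i$ vanish. A nonzero point of $M_\beta$ therefore forces $\max F>0$ at every larger inverse temperature. Together with continuity of $F$, this proves the statements about $M_\beta$.

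If $\beta_*<1/2$, equation A.2 shows that $F\le0$ on a fixed neighborhood of $0$ for $\beta$ near $\beta_*$. A limit of maximizers as $\beta\downarrow\beta_*$ is then a nonzero point of $M_{\beta_*}$.

For the three criteria, set $\beta=1/2$.

1. Take $w_i=t\alpha_ie$ with $\alpha=(h-1,-1,\dots,-1)$. Then $F=t^3\,\overline{\alpha_i^3}\,\langle(e\cdot x)^3\rangle/6+O(t^4)$, and $\overline{\alpha_i^3}\neq0$ for $h\ge3$. So $F>0$ for some small $t$.

2. Take $w_1=a$ and the other centers $0$. Then $hF=\langle h\log\{1+(e^{a\cdot x-|a|^2/2}-1)/h\}\rangle$. The integrand is at least $-2$, so Fatou's lemma gives $\liminf_{h\to\infty}hF>0$.

3. Jensen's inequality gives $F\le\log\langle e^\ell\rangle\le0$. Equality forces $\ell$ to be almost everywhere constant, so $W=0$ by lemma 2. Thus $M_{1/2}=\{0\}$, and $\beta_*=1/2$. ∎

## Appendix B: Proof of Proposition 2

Fix $\beta_0>0$ and a compact interval $\mathcal I\subset(0,\infty)$ around it. Let $K$ be the closed ball given by lemma 1 for $A=\langle|x|^4\rangle+1$ and $\beta_1=\max\mathcal I$. Let $F_P$ be the sample average of $\ell$, and put $G_P=\sqrt P(F_P-F)$. The term $\log p(x\mid0;\beta)$ contributes nothing to the mean bias, so

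$$\sqrt P\,B_P(\beta)=\mathbb E\,G_P(\hat W,\beta). \tag{B.1}$$

Let $Z_P=1+\|G_P\|_{C^3(K\times\mathcal I)}$. For $j>hd+1$, Sobolev's inequality bounds this norm by the $L^j$ norms of the derivatives of order at most four. At each point these derivatives are normalized sums of independent centered variables. Their $j$th moments are bounded uniformly, by the Marcinkiewicz–Zygmund inequality. Hence

$$\sup_P\mathbb E Z_P^j<\infty\quad\text{for every }j. \tag{B.2}$$

This gives tightness, so the central limit theorem yields $G_P\Rightarrow G$ in $C(K\times\mathcal I)$.

Call a sequence of events *negligible* if their probabilities are $O(P^{-j})$ for every $j$. By lemma 1 and Markov's inequality for high powers of the centered sample fourth moment, $\{\hat W\notin K\}$ is negligible. By equation A.1, the fitted centers lie in the convex hull of the samples $x_1,\dots,x_P$. Thus

$$|G_P(\hat W,\beta)|\le C\sqrt P\,\big(1+\max_j|x_j|^2\big),$$

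which has second moment $O(P^2)$. Negligible events therefore contribute $o(1)$ to $PB_P$, and we discard them.

**Lemma 3.** *Write $G=G(\cdot,\beta_0)$, $\Lambda=\partial_\beta F(\cdot,\beta_0)$, and $M=M_{\beta_0}$. For each $\tau$, the maximizers $W_\tau$ of $G+\tau\Lambda$ on $M$ almost surely form one orbit, and $\sqrt PB_P(\beta_0+\tau/\sqrt P)\to\mathbb E\,G(W_\tau)$.*

*Proof.* We use lemma 2.6 of Kim and Pollard (1990). It states that a gaussian process with continuous paths on a $\sigma$-compact metric space, whose increments between distinct points have nonzero variance, almost surely has at most one maximizer. By lemma 2, it applies on $M$ modulo relabeling.

Put $\beta_P=\beta_0+\tau/\sqrt P$. Uniformly on $K$,

$$\sqrt PF_P(W,\beta_P)=\sqrt PF(W,\beta_0)+\tau\Lambda(W)+G_P(W,\beta_0)+O(Z_P/\sqrt P).$$

Comparing $\hat W$ with points of $M$ gives

$$\sqrt P\big\{F(\hat W,\beta_0)-\max F(\cdot,\beta_0)\big\}+\tau\Lambda(\hat W)+G_P(\hat W,\beta_0)\ \ge\ \max_M\{\tau\Lambda+G_P(\cdot,\beta_0)\}-CZ_P/\sqrt P .$$

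The first term is nonpositive, and all other terms are bounded in probability. Hence the distance from $\hat W$ to $M$ tends to $0$ in probability. Now drop the first term. In every subsequential weak limit $(G,W)$ of $(G_P,\hat W)$, the point $W$ maximizes $G+\tau\Lambda$ on $M$. Therefore $G_P(\hat W,\beta_P)\Rightarrow G(W_\tau)$. Equation B.2 gives convergence of the means. ∎

Taking $\tau=0$ proves $\sqrt PB_P(\beta)\to g(\beta)$. If there is one orbit, $g=0$. If $W,W'\in M_\beta$ lie in different orbits, then $g\ge\frac12\mathbb E|G(W)-G(W')|>0$ by lemma 2.

Now let $\beta$ be regular, and fix $W^*\in M_\beta$. Relabel $\hat W$ so that $W^*$ is a nearest point of $M_\beta$, and put $\Delta=\hat W-W^*$. Regularity and compactness give the first inequality in

$$c|\Delta|^2\le F(W^*)-F(\hat W)\le P^{-1/2}\{G_P(\hat W)-G_P(W^*)\}\le CZ_P|\Delta|/\sqrt P .$$

So $|\Delta|\le CZ_P/\sqrt P$. Expanding $\nabla F_P(\hat W)=0$ gives $\sqrt P\Delta=H^{-1}\nabla G_P(W^*)+O(Z_P^2/\sqrt P)$. Consequently,

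$$\sqrt P\{G_P(\hat W)-G_P(W^*)\}=\nabla G_P(W^*)^\top H^{-1}\nabla G_P(W^*)+O(Z_P^3/\sqrt P).$$

Here $\mathbb EG_P(W^*)=0$, and $\nabla G_P(W^*)$ is centered with covariance $D$. Taking expectations completes the proof. ∎

## Appendix C: Proof of Proposition 3

Equation 4.1 is lemma 3 with $\beta_0=\beta_*$, and we keep the notation of that lemma. On $M$ we have $\langle\ell\rangle=0$. Equation A.1 gives

$$\Lambda(W)=\sum_i\big\langle p_i\,(2w_i\cdot x-|w_i|^2)\big\rangle=\sum_i\pi_i|w_i|^2 .$$

Thus $\Lambda(0)=0$, and $\Lambda>0$ elsewhere on $M$. Let $\Lambda_+=\max_M\Lambda$, and let $M_+$ be the compact set on which it is attained. Since the SBP is discontinuous, $0\notin M_+$. Note also that $G(0)=0$.

*Step 1: Weak monotonicity.* Let $\tau<\tau'$ and $\Delta=\Lambda(W_{\tau'})-\Lambda(W_\tau)$. Optimality of $W_\tau$ and $W_{\tau'}$ gives

$$\tau\Delta\le G(W_\tau)-G(W_{\tau'})\le\tau'\Delta. \tag{C.1}$$

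Hence $\Delta\ge0$. It follows that $b$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. By uniqueness, both inequalities in equation C.1 are almost surely strict on the event that the two orbits differ.

As $\tau\to-\infty$, $W_\tau\to0$. As $\tau\to+\infty$, $W_\tau$ approaches $M_+$, while $G(W_\tau)\ge\max_{M_+}G$. Dominated convergence gives

$$b(-\infty)=0,\qquad b(+\infty)=\mathbb E\max_{M_+}G .$$

*Step 2: A path that is positive on $M_+$.* Let $\mathcal G\subset C(M)$ be the support of the law of $G$. The support of a centered gaussian measure on a separable Banach space is the closure of its Cameron–Martin space (Bogachev, 1998, theorem 3.6.1). So $\mathcal G$ is a linear space, and for each probability measure $\nu$ on $M_+$ it contains

$$f_\nu(W)=\mathbb E\Big[G(W)\int G\,d\nu\Big]=\langle\ell(\cdot;W,\beta_*)\,\varphi_\nu\rangle,\qquad \varphi_\nu(x)=\int\ell(x;W',\beta_*)\,\nu(dW').$$

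We claim that no $\varphi_\nu$ is zero in $L^2(q)$. Every $W\in M_+$ has two distinct centers, since a common center $m\neq0$ gives $F=-\beta_*|m|^2<0$. The Laplacian of $\ell$ in $x$ is $4\beta_*^2$ times the trace of the posterior covariance of the centers, so it is positive everywhere. The same is then true of the Laplacian of $\varphi_\nu$. But the first and second derivatives of a smooth function vanish almost everywhere on its zero set. The zero set of $\varphi_\nu$ is therefore Lebesgue null, which proves the claim.

The functions $\varphi_\nu$ form a compact convex subset of $L^2(q)$. Choose $\nu$ so that $\varphi_\nu$ has least norm. The projection inequality gives

$$f_\nu(W)\ge\langle\varphi_\nu^2\rangle>0\qquad\text{for all }W\in M_+. \tag{C.2}$$

*Step 3: Strict monotonicity.* For $f\in C(M)$, define the convex function $\Psi_f(s)=\max_M(f+s\Lambda)$. Suppose that $b(\tau)=b(\tau')$ for some $0<\tau<\tau'$ or some $\tau<\tau'<0$. By step 1, $W_\tau$ and $W_{\tau'}$ almost surely lie in the same orbit. Hence $\Psi_G$ is almost surely affine on $[\tau,\tau']$. This is a closed condition on the path, so $\Psi_f$ is affine on $[\tau,\tau']$ for all $f\in\mathcal G$.

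For $\lambda>0$ we have $\Psi_f(\lambda s)=\lambda\Psi_{f/\lambda}(s)$, and $\mathcal G$ is linear. So $\Psi_f$ is affine on every interval $[\lambda\tau,\lambda\tau']$. These intervals overlap, and therefore $\Psi_f$ is affine on the whole closed half-line from $0$ that contains $\tau$.

If $\tau>0$, the affine function $\Psi_f(s)-s\Lambda_+$ tends to $\max_{M_+}f$ as $s\to\infty$, so it is constant. Evaluating at $s=0$ gives $\max_Mf=\max_{M_+}f$. For $f=-f_\nu$ the left side is at least $f(0)=0$ and the right side is negative, a contradiction.

If $\tau<0$, then $\Psi_f(s)\to f(0)=0$ as $s\to-\infty$, so $\max_Mf=0$. For $f=f_\nu$ this contradicts equation C.2. Part 1 follows.

*Step 4: Fixed temperatures.* For $\beta<\beta_*$ we have $M_\beta=\{0\}$, so $g=0$. Let $\beta=\beta_*+\delta$, $W\in M_\beta$, and $W'\in M_+$. Since $F(W,\beta_*)\le0=F(W',\beta_*)$,

$$\delta\Lambda(W)+C\delta^2\ge F(W,\beta)\ge F(W',\beta)\ge\delta\Lambda_+-C\delta^2 .$$

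All limit points of $M_\beta$ as $\beta\downarrow\beta_*$ thus lie in $M_+$. Joint continuity of $G(W,\beta)$ and the reverse Fatou lemma give $\limsup g(\beta)\le\mathbb E\max_{M_+}G=b(+\infty)$. This proves part 2.

In part 3, $N=G(W^\dagger)$ is $N(0,\sigma^2)$ and $b(\tau)=\mathbb E[N\,1\{N>-\tau\Lambda(W^\dagger)\}]$. Integration gives the formula. ∎

## Appendix D: Proof of Proposition 4

The proof uses the $P^{-1/4}$ scale familiar from overfitted mixtures (Chen, 1995) and leads to a boundary problem of the kind studied by Chernoff (1954).

Let $T=1/(2\beta)$ and $\varepsilon=1-T$. Write $w_i=m+Tu_i$ with $\overline{u_i}=0$, and split $u_i=(\alpha_i,\gamma_i)$ in the same way as $x=(y,z)$. Put

$$\mu_j=\overline{\alpha_i^j},\qquad r^4=\mu_2^2+\overline{|\gamma_i|^2}+|m|^2,\qquad\gamma_i^\circ=\tfrac12(\alpha_i^2-\mu_2)Ln .$$

Thus $\alpha=O(r)$, while $\gamma$ and $m$ are $O(r^2)$.

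**Lemma 4.** *At a continuous SBP, for small $r$ and $\varepsilon$,*

$$F=\tfrac12\varepsilon\mu_2-Q+O(r^5+|\varepsilon|r^4), \tag{D.1}$$

*where*

$$Q=\tfrac12|m|^2+\tfrac12\overline{(\gamma_i-\gamma_i^\circ)^\top L^{-1}(\gamma_i-\gamma_i^\circ)}+\frac{s_4}{12}\mu_2^2-\frac{\kappa_4+3\chi}{24}(\mu_4-\mu_2^2). \tag{D.2}$$

*For given $m$ and $\mu_2$, the minimum of $Q$ is $|m|^2/2+\Gamma\mu_2^2/8$. We have $\Gamma\ge0$, and $Q\ge cr^4$ if $\Gamma>0$.*

*Proof.* We have

$$\ell=\frac{m\cdot x-|m|^2/2}{T}+\psi(x-m),\qquad\psi(x)=\log\overline{e^{u_i\cdot x-T|u_i|^2/2}} .$$

Through order four in $u$, $\psi=\psi_2+\psi_3+\psi_4-\psi_2^2/2$, where

$$\psi_2=\tfrac12\overline{(u_i\cdot x)^2-T|u_i|^2},\qquad\psi_3=\tfrac16\overline{(u_i\cdot x)^3-3T|u_i|^2\,u_i\cdot x},$$

$$\psi_4=\tfrac1{24}\overline{(u_i\cdot x)^4-6T|u_i|^2(u_i\cdot x)^2+3T^2|u_i|^4}.$$

Evaluate these at $x-m$. Up to the error in equation D.1, the first term of $\ell$ has mean $-|m|^2/2$, and

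$$\langle\psi_2\rangle=\tfrac12\varepsilon\mu_2-\tfrac12\overline{\gamma_i^\top L^{-1}\gamma_i},\qquad\langle\psi_3\rangle=\tfrac16s_3\mu_3+\tfrac12\overline{\alpha_i^2\,n\cdot\gamma_i},$$

$$\langle\psi_4\rangle=\tfrac1{24}\kappa_4\mu_4,\qquad\tfrac12\langle\psi_2^2\rangle=\tfrac18(s_4-1)\mu_2^2 .$$

The term $s_3\mu_3$ vanishes: $\mu_3=0$ if $h=2$, and $s_3=0$ by proposition 1 if $h\ge3$. Completing the square in $\gamma$, using $\overline{\gamma_i}=0$, gives equations D.1 and D.2. Since $\overline{\gamma_i^\circ}=0$, the choice $\gamma=\gamma^\circ$ is allowed, and the stated minimum follows.

Both $Q$ and $r^4$ are multiplied by $\lambda^4$ under $(m,\alpha,\gamma)\mapsto(\lambda^2m,\lambda\alpha,\lambda^2\gamma)$. Since $F\le0$ at $\varepsilon=0$, it follows that $Q\ge0$ and $\Gamma\ge0$. If $\Gamma>0$, then $Q$ is positive on the compact set $r=1$, which gives $Q\ge cr^4$. ∎

Now take $\beta=\beta_c+\tau/\sqrt P$, so that $\sqrt P\varepsilon\to2\tau$. Let $\xi_P$ and $\zeta_P$ be $\sqrt P$ times the sample averages of $x$ and $y^2-1$. They converge jointly to centered gaussian variables $\xi$ and $\zeta$, with $\mathbb E|\xi|^2={\rm Tr}V$ and $\mathbb E\zeta^2=s_4-1$. Second-order Taylor expansion at $W=0$ gives, for small $r$,

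$$G_P=m\cdot\xi_P/T+\tfrac12\mu_2\zeta_P+O(Z_Pr^3),\qquad |G_P|\le CZ_Pr^2. \tag{D.3}$$

Let $\hat r$ be the value of $r$ at $\hat W$, and fix a small $r_0$. Since $M_{\beta_c}=\{0\}$, for large $P$ we have $F\le-c$ on $K\cap\{r>r_0\}$. But $F_P(\hat W)\ge F_P(0)=0$. So $\hat r>r_0$ requires $Z_P\ge c\sqrt P$, which is negligible. When $\hat r\le r_0$, equations D.1 and D.3 give

$$0\le F_P(\hat W)\le-c\hat r^4+CZ_P\hat r^2/\sqrt P .$$

Hence $\sqrt P\hat r^2\le CZ_P$ and $|\sqrt PG_P(\hat W)|\le CZ_P^2$. By equation B.2, the latter variables are uniformly integrable.

Multiply $m$ and $\gamma$ by $P^{1/2}$, and $\alpha$ by $P^{1/4}$. The rescaled estimator is tight. In the rescaled variables, $PF_P$ converges in law, uniformly on compact sets, to

$$m\cdot\xi+(\tau+\zeta/2)\mu_2-Q .$$

In every joint subsequential limit, the estimator maximizes this function. By lemma 4, all its maximizers have $m=\xi$ and $\mu_2=2(2\tau+\zeta)_+/\Gamma$. Equation D.3 therefore yields

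$$\sqrt P\,G_P(\hat W)\Rightarrow|\xi|^2+\zeta(2\tau+\zeta)_+/\Gamma .$$

Gaussian integration by parts gives $\mathbb E[\zeta(2\tau+\zeta)_+]=(s_4-1)\Pr(\zeta>-2\tau)$. With equation B.1, this proves equation 4.2. ∎

## Appendix E: Proof of Proposition 5

We keep the notation of appendix D. Steps 1 to 4 prove case 1, in which $\Gamma=2s_4/3>0$.

*Step 1: The global maximizers.* As $\varepsilon\downarrow0$, $M_\beta$ shrinks to $\{0\}$. On $M_\beta$ we have $F\ge0$, so lemma 4 gives $r^2\le C\varepsilon$. Put $\eta=\sqrt\varepsilon$, and consider

$$\tilde F(m,\alpha,\gamma;\eta)=\eta^{-4}F(\eta^2m,\eta\alpha,\eta^2\gamma;\ \varepsilon=\eta^2).$$

The numerator is smooth and $O(\eta^4)$. By Taylor's formula with integral remainder, $\tilde F$ extends smoothly to $\eta=0$, where it equals $\mu_2/2-Q$.

By equation D.2, this limit is maximized exactly when $m=0$, $\gamma=0$, and $\alpha_i=\pm\sqrt{3/s_4}$, with each sign used $h/2$ times. These points form one orbit. They are nondegenerate, as can be seen in the coordinates $(m,\gamma-\gamma^\circ,\alpha)$. Indeed, if $\kappa_4+3\chi<0$, the part depending on $\alpha$ is a strictly concave quadratic in the local coordinates $\alpha_i^2$, with its maximum at the given point. Restriction to $\overline{\alpha_i}=0$ keeps the Hessian negative definite. If $h=2$, this part is $\alpha_1^2/2-s_4\alpha_1^4/12$.

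By the implicit function theorem, for small $\eta$ there is exactly one critical point of $\tilde F$ near each of these points, and its Hessian is negative definite. By uniqueness, these critical points form one orbit, and each is fixed by permutations within the two sign classes. The rescaled global maximizers are bounded and can accumulate only at maximizers of the limit, so they are these critical points. Hence $\beta$ is regular, and the centers are $m\pm Ta$ for some vector $a$, each repeated $h/2$ times.

Consider the subspace in which the centers of each cluster move together. The matrix $H$ commutes with permutations within clusters, so it preserves this subspace and its orthogonal complement. Every score vector $\nabla_W\ell(x)$ lies in the subspace. The trace can therefore be computed there, in the linear coordinates $(m,a)$.

*Step 2: The solution branch.* With $x'=x-m$ and $\theta=\tanh(a\cdot x')$,

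$$\ell=\frac{m\cdot x-|m|^2/2}{T}-\frac{T|a|^2}{2}+\log\cosh(a\cdot x'),\qquad\nabla_m\ell=\frac{x'}T-a\theta,\qquad\nabla_a\ell=x'\theta-Ta .$$

Write $a=\alpha(1,t)$, where $\alpha$ is now a scalar and $t\in\mathbb R^{d-1}$. The stationarity equations become

$$m+T\alpha(1,t)\langle\theta\rangle=0,\qquad T(1,t)=\langle x'\theta\rangle/\alpha .$$

They are smooth and even in $\alpha$. At $\alpha=0$, $(m,T,t)=(0,1,0)$, their Jacobian in $(m,T,t)$ is ${\rm diag}(I,1,L^{-1})$. They therefore determine $m$, $T$, and $t$ locally as smooth even functions of $\alpha$. By step 1, the maximizer lies on this branch.

Since $\langle\theta\rangle=-a\cdot m+O(\alpha^3)$, the first equation gives $m=O(\alpha^4)$. Inserting $\tanh v=v-v^3/3+2v^5/15+O(|v|^7)$ in the second gives

$$t=-\tfrac13\alpha^2Lk+O(\alpha^4),\qquad T=1-\tfrac13s_4\alpha^2+\big(\tfrac13\omega+\tfrac2{15}s_6\big)\alpha^4+O(\alpha^6). \tag{E.1}$$

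In particular,

$$\beta=\beta_c+s_4\alpha^2/6+O(\alpha^4). \tag{E.2}$$

*Step 3: The splitting block.* Let $\Omega=\langle x'x'^\top\theta^2\rangle$. Using stationarity,

$$H_{aa}=TI-V-mm^\top+\Omega,\qquad D_{aa}=\Omega-T^2aa^\top .$$

Split these matrices according to $(y,z)$. Equation E.1 gives

$$\Omega_{yy}=s_4\alpha^2-\tfrac23(\omega+s_6)\alpha^4+O(\alpha^6),\quad\Omega_{zy}=\alpha^2k+O(\alpha^4),\quad\Omega_{zz}=\alpha^2\langle y^2zz^\top\rangle+O(\alpha^4).$$

The blocks of $H_{aa}$ and $D_{aa}$ are therefore

$$H_{yy}=\tfrac23s_4\alpha^2-\big(\tfrac13\omega+\tfrac8{15}s_6\big)\alpha^4+O(\alpha^6),\qquad D_{yy}=(s_4-1)\alpha^2-\tfrac23(\omega+s_6-s_4)\alpha^4+O(\alpha^6),$$

$$H_{zy}=\alpha^2k+O(\alpha^4),\qquad D_{zy}=\alpha^2k+O(\alpha^4),$$

$$H_{zz}=L^{-1}+O(\alpha^2),\qquad D_{zz}=\alpha^2\langle y^2zz^\top\rangle+O(\alpha^4).$$

Put $v=(1,-H_{zz}^{-1}H_{zy})$ and $\Sigma=H_{yy}-H_{yz}H_{zz}^{-1}H_{zy}$. Block inversion gives $H_{aa}^{-1}={\rm diag}(0,H_{zz}^{-1})+vv^\top/\Sigma$. Moreover,

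$$\Sigma=\tfrac23s_4\alpha^2-\big(\tfrac43\omega+\tfrac8{15}s_6\big)\alpha^4+O(\alpha^6),$$

$$v^\top D_{aa}v=(s_4-1)\alpha^2-\tfrac23(4\omega+s_6-s_4)\alpha^4+O(\alpha^6).$$

Dividing, and adding ${\rm Tr}[H_{zz}^{-1}D_{zz}]=\rho\alpha^2+O(\alpha^4)$, we obtain

$${\rm Tr}[H_{aa}^{-1}D_{aa}]=J+\Big\{1+\rho-\frac{(s_4+3)\omega}{s_4^2}-\frac{s_6(6-s_4)}{5s_4^2}\Big\}\alpha^2+O(\alpha^4). \tag{E.3}$$

With $e=(1,0)$, we also have $H_{aa}^{-1}=3ee^\top/(2s_4\alpha^2)+O(1)$, and $\alpha^2H_{aa}^{-1}$ is smooth at $\alpha=0$.

*Step 4: The remaining blocks.* Direct differentiation and stationarity give

$$H_{mm}=I/T-\alpha^2ee^\top+O(\alpha^4),\qquad D_{mm}=V/T^2-2\alpha^2ee^\top+O(\alpha^4),$$

$$H_{ma}=\langle\theta\rangle I+a\langle(1-\theta^2)x'\rangle^\top=-\alpha^3\big(\tfrac13s_3I+e\langle y^2x\rangle^\top\big)+O(\alpha^5),$$

$$D_{ma}=\alpha\langle y\,xx^\top\rangle+O(\alpha^3).$$

Hence $N:=H_{aa}^{-1}H_{am}=-(2s_3/s_4)\alpha\,ee^\top+O(\alpha^3)$. A second block inversion gives

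$$h_{\rm NIC}={\rm Tr}[H_{aa}^{-1}D_{aa}]+{\rm Tr}\big[(H_{mm}-H_{ma}N)^{-1}(D_{mm}-D_{ma}N-N^\top D_{am}+N^\top D_{aa}N)\big].$$

Both $H_{ma}N$ and $N^\top D_{aa}N$ are $O(\alpha^4)$. The second trace therefore equals

$$\frac{{\rm Tr}V}{T}-\alpha^2+\frac{4s_3^2}{s_4}\alpha^2+O(\alpha^4).$$

Combining this with equations E.1 and E.3 yields

$$h_{\rm NIC}={\rm Tr}V+J+\frac{s_4S}{6}\alpha^2+O(\alpha^4).$$

The matrices $\alpha^2H_{aa}^{-1}$, $D_{aa}/\alpha^2$, and $N$ are smooth at $\alpha=0$. So $h_{\rm NIC}$ extends to a smooth function of $\alpha$, and its expansion may be differentiated. With equation E.2, this gives $dh_{\rm NIC}/d\beta\to S$ and proves case 1.

*Step 5: Case 2.* We return to the coordinates of appendix D. Symmetry of $q$ gives $n=0$ and $\chi=0$. Call $W$ *symmetric* if $-W$ lies in its orbit. For such $W$, each nonzero $\alpha_i$ has a partner $-\alpha_i$. So $\alpha_i^2\le h\mu_2/2$ and $\mu_4\le h\mu_2^2/2$. In contrast, $\alpha=(h-1,-1,\dots,-1)$ has

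$$\frac{\mu_4}{\mu_2^2}=\frac{h^2-3h+3}{h-1}>\frac h2\qquad(h\ge4).$$

Since $\kappa_4>0$, it follows that $\Gamma':=\frac23s_4-\frac13\kappa_4(h/2-1)>\Gamma\ge0$.

On symmetric configurations, equation D.2 gives $Q\ge\Gamma'\mu_2^2/8$ and $Q\ge cr^4$. Suppose symmetric maximizers existed along a sequence $\varepsilon\downarrow0$. They would tend to $0$ and, as in step 1, satisfy $r^2=O(\varepsilon)$. Their value would then be at most $\varepsilon^2/(2\Gamma')+o(\varepsilon^2)$.

Now take $m=0$, $\gamma=0$, and $\mu_2=2\varepsilon/\Gamma'$, with $\alpha$ proportional to a maximizer in the definition of $\Gamma$. This configuration has

$$F=\frac{\varepsilon^2}{2\Gamma'}\Big(2-\frac{\Gamma}{\Gamma'}\Big)+o(\varepsilon^2),$$

which is larger for small $\varepsilon$. So no maximizer is symmetric. By symmetry of $q$, if $W\in M_\beta$ then $-W\in M_\beta$, and the two lie in different orbits. Proposition 2 gives $g(\beta)>0$. ∎
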